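\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dec}{\mathcal{D}}
\newcommand{\estmle}{\widehat{\pi}_{\textup{MLE}}}
\newcommand{\estmv}{\widehat{\pi}_{\textup{MV}}}
\newcommand{\gapmle}{\Delta_{\textup{MLE}}}
\newcommand{\gapmv}{\Delta_{\textup{MV}}}

\title{\Large A Short Proof of the $K\log K$ Bound\\
for Nonparametric Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bounds of Dan, Leqi, Aragam, Ravikumar and Xing
for matching $K$ mixture components to $K$ class labels. Their analysis of the
maximum likelihood estimator avoids a union bound over the $K!$ matchings by a
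concentration lemma for class-by-component averages, and then needs a
coupon-collector estimate to reach a sample complexity of order $K\log K$. We
show that neither lemma is needed. The plain union bound is already stronger,
because $K!\le K^K$ and the sample is at least $K$ times as large as its
smallest class. The resulting sample complexity has better constants and does
not require equal class probabilities. The original likelihood bound is false as
printed. We prove it with corrected definitions, both unconditionally and given
the labels, and show by examples that the corrections are needed. The bounds for
majority vote are proved as stated, also with better constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Semi-supervised learning (SSL) aims to save labels by extracting as much as
possible from unlabeled data. One way to do so is to fit a mixture
$\sum_{b=1}^K\lambda_bf_b$ to the unlabeled points and to use the labels only to
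decide which component stands for which class. The cost in labels is then the
cost of identifying a permutation.

\citet{castelli1995} treated two classes whose densities are known up to order,
and \citet{rigollet2007} analyzed majority vote for binary labels under the
cluster assumption; see \citet{mey2019} for a survey. \citet{dan2018} allowed
any number of classes and an arbitrary, possibly misspecified, mixture. Their
main theorem bounds the error probability of the maximum likelihood estimator
(MLE) by $2K^2e^{-n_0\rho}$. Here $n_0$ is the size of the smallest class among
the $n$ labeled points and $\rho$ is a large deviation rate. Their proof, the
only one we know, and its application to sample complexity rest on two lemmas.
\begin{itemize}
\item[(i)] \emph{Must the $K!$ permutations be reduced to $K^2$ events?}
Their Lemma~B.1 does this by splitting the sample into classes and writing every
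log-likelihood as a convex combination of entries of a $K\times K$ array of
averages. Each average uses one class only, which loses a factor of $K$ or more
in the exponent. That factor pays for all the permutations:
\begin{align}
\label{eq:idea}
K!\,e^{-n\rho}\le\big(Ke^{-n_0\rho}\big)^K .
\end{align}
\item[(ii)] \emph{Must we count the samples in each class?}
Their Lemma~B.2 bounds the smallest cell of a multinomial vector in order to
pass from $n_0$ back to $n$. The left side of \eqref{eq:idea} is already a
function of $n$, and the order $K\log K$ is that of $\log K!$.
\end{itemize}

The tools we use are old. A tail bound \citep{chernoff1952,hoeffding1963}
followed by a union bound is the standard treatment of a finite hypothesis class
\citep{blumer1987,shalev2014}. \citet{derbeko2004} count labelings of clusters
to obtain transductive error bounds, and our treatment of majority vote is the
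multiclass form of the cluster-by-cluster argument of \citet{rigollet2007}. The
model, the estimators and the use of a gap are due to \citet{dan2018}.

\paragraph{Contributions}
We observe that the finite-class argument, together with \eqref{eq:idea}, proves
and strengthens Theorem~4.1 and Corollary~4.5 of \citet{dan2018}. These two
statements have to be corrected first, and Section~\ref{sec:discussion} shows
that our correction gives up nothing that the original argument establishes. We
also give direct proofs of their Theorem~4.3 and Corollary~4.6 on majority vote,
which need no correction. Their separate bound on classification error, which
assumes that the permutation has been recovered, is not treated here.

\section{Permutation learning and two estimators}
\label{sec:setup}

Let $K\ge2$, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of
$(X,Y)\in\R^d\times[K]$. Class $k$ has probability $\lambda_k^*>0$ and density
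$f_k^*$. Write $n_k=|\{i:Y_i=k\}|$ and $n_0=\min_kn_k$. We are given a fixed
mixture $\Lambda$ with weights $\lambda_b$ and densities $f_b$, $b\in[K]$, which
need not resemble the true ones. A permutation $\pi$ of $[K]$ assigns class $k$
to component $\pi(k)$. We number the components so that the target $\pi^*$ is
the identity.

\paragraph{Maximum likelihood}
The estimator $\estmle$ is any maximizer of
\[
\ell_n(\pi)=\frac1n\sum_{i=1}^n\log\big(\lambda_{\pi(Y_i)}f_{\pi(Y_i)}(X_i)\big).
\]
Put $U_b=\log(\lambda_bf_b(X))$, so that the summands are copies of
$U_{\pi(Y)}$. When discussing the MLE we assume that the $U_b$ are integrable,
as is implicit in the original proof.

\paragraph{Majority vote}
Let $\dec_b=\{x:\lambda_bf_b(x)>\lambda_jf_j(x)\text{ for all }j\ne b\}$, and
let $m_b=|\{i:X_i\in\dec_b\}|$. The majority vote (MV) estimator $\estmv$
matches each component $b$ with the most frequent label in $\dec_b$. A tie
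counts as an error. When discussing MV we assume that $p_b:=\pr(X\in\dec_b)>0$
for all $b$.

\section{Statistical results}
\label{sec:theory}

For an integrable random variable $V$ and $t\in\R$, let
\[
\psi_V(s)=\log\E e^{s(V-\E V)},\qquad
\psi_V^*(t)=\sup_{s\in\R}\{st-\psi_V(s)\},\qquad
I_V(t)=\min\{\psi_V^*(t),\psi_{-V}^*(t)\}.
\]
Chernoff's inequality says that the average of $n$ independent copies of $V$
exceeds $\E V$ by at least $t>0$ with probability at most $e^{-n\psi_V^*(t)}$.
Rates may be infinite, and $0\cdot\infty=0$.

\subsection{Maximum likelihood}

Since $n_0$ is random, a bound in terms of $n_0$ can be read in two ways. We
treat both. In each, the gap is
\[
\Delta=\min_{\pi\ne\pi^*}\E\big[\ell_n(\pi^*)-\ell_n(\pi)\big].
\]
\begin{itemize}
\item[(a)] \emph{Random labels.} Here $\pr$ and $\E$ refer to the joint law of
the sample. Then $\Delta$ is the gap $\gapmle$ of \citet{dan2018}, and we set
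$\rho=\min_\pi I_{U_{\pi(Y)}}(\Delta/3)$.
\item[(b)] \emph{Given labels.} Here $\pr$ and $\E$ are conditional on
$Y_1,\dots,Y_n$. Then $\Delta$ is the same gap with the class probabilities
$\lambda_k^*$ replaced by $n_k/n$, and we set
$\rho=\min_{k,b}I_{U_{kb}}(\Delta/3)$, where $U_{kb}$ has the law of $U_b$ given
$Y=k$.
\end{itemize}

\begin{thm}
\label{thm:mle}
Suppose that $\Delta>0$. Then $\pr(\estmle\ne\pi^*)$ is at most
$K!\,e^{-n\rho}$ in setting \textup{(a)} and at most $K!\,e^{-n\rho/2}$ in
setting \textup{(b)}. In both settings, whatever the class counts,
\begin{align}
\label{eq:main}
\pr(\estmle=\pi^*)\ge1-K^2e^{-n_0\rho}.
\end{align}
\end{thm}

\subsection{Majority vote}

Given $m_b\ge1$, the expected share of the votes in $\dec_b$ that go to label
$j$ is $\pr(Y=j\mid X\in\dec_b)$. The gap of \citet{dan2018} for MV is thus
\[
\gapmv=\min_{b}\min_{j\ne b}
\big\{\pr(Y=b\mid X\in\dec_b)-\pr(Y=j\mid X\in\dec_b)\big\}.
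\]

\begin{thm}
\label{thm:vote}
Suppose that $\gapmv>0$. Then
\[
\pr(\estmv\ne\pi^*\mid m_1,\dots,m_K)\le(K-1)\sum_{b=1}^Ke^{-m_b\gapmv^2/2}.
\]
\end{thm}

\noindent
The right side is smaller than the bound $2K^2\exp(-2\gapmv^2\min_bm_b/9)$ of
their Theorem~4.3.

\subsection{Sample complexity}

Fix $\delta\in(0,1)$.

\begin{cor}[MLE]
\label{cor:mle}
In setting \textup{(a)}, if $\Delta>0$ and $n\rho\ge\log(K!/\delta)$, then
$\pr(\estmle=\pi^*)\ge1-\delta$. In setting \textup{(b)} the same holds if
$\Delta>0$ and $n\rho\ge2\log(K!/\delta)$.
\end{cor}

\begin{cor}[MV]
\label{cor:vote}
If $\gapmv>0$ and $n\ge3\log(K^2/\delta)/(\gapmv^2\min_bp_b)$, then
$\pr(\estmv=\pi^*)\ge1-\delta$.
\end{cor}

Corollary~4.5 of \citet{dan2018} asks for $\lambda_k^*=1/K$ and
$n\ge K\log(K/\delta)(1+4/\rho)$, with their rate in place of $\rho$. Their
Corollary~4.6 asks for $p_b=1/K$ and $n\ge K\log(K/\delta)(1+18/\gapmv^2)$. Our
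thresholds are smaller, since $\log(K!/\delta)\le K\log(K/\delta)$ and
$\log(K^2/\delta)\le2\log(K/\delta)$. In both papers, the order $K\log K$ refers
to a rate or gap that stays bounded away from zero as $K$ grows.

\subsection{Discussion of the original statement}
\label{sec:discussion}

As printed, Theorem~4.1 of \citet{dan2018} asserts that if $\gapmle>0$ then
\begin{align}
\label{eq:printed}
\pr(\estmle=\pi^*)\ge1-2K^2\exp\Big(-n_0\min_b\beta_b^*(\gapmle/3)\Big),
\end{align}
where $\beta_b(s)=\log\E e^{sU_b}$ and $\beta_b^*(t)=\sup_s\{st-\beta_b(s)\}$.
This is false even for two correctly specified Gaussians, so we do not prove it
literally. The original proof holds the labels fixed, subtracts means, averages
within classes, and bounds deviations in both directions. Setting (b) puts these
four features into the definitions of the gap and the rate.
Appendix~\ref{app:examples} gives an example for each.

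The correction loses nothing. For $t=\Delta/3$, the original proof needs a
constant $c$ such that, for all $k$, $b$ and $N$, each of the two tails at
distance $t$ of an average of $N$ copies of $U_{kb}$ has probability at most
$e^{-Nc}$. It then gives the error bound $2K^2e^{-n_0c}$. Cram\'er's theorem
\citep[see][]{cerf2011} states that
$N^{-1}\log\pr(\overline V_N-\E V\ge t)\to-\psi_V^*(t)$ for averages
$\overline V_N$ of independent copies of $V$. Hence any such $c$ is at most the
$\rho$ of setting (b), and \eqref{eq:main} implies that bound. Cram\'er's
theorem is used only for this comparison.

Nor is a new tail assumption needed. If the $\beta_b$ are finite near zero, then
so are the functions $\psi$ that define $\rho$, because
$\E e^{sU_{\pi(Y)}}\le\sum_be^{\beta_b(s)}$ and
$\E e^{sU_{kb}}\le e^{\beta_b(s)}/\lambda_k^*$. They are then $O(s^2)$ at zero,
so $\Delta>0$ implies $\rho>0$ in both settings.

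\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:mle}}

\begin{proof}
Let $q=\pr(\estmle\ne\pi^*)$ and $Z_\pi=\ell_n(\pi)-\E\ell_n(\pi)$. If some
$\pi\ne\pi^*$ maximizes $\ell_n$, then $Z_\pi-Z_{\pi^*}\ge\Delta$. An error
therefore implies one of the $K!$ events
\[
\{-Z_{\pi^*}\ge\Delta/2\},\qquad\{Z_\pi\ge\Delta/2\}\quad(\pi\ne\pi^*).
\]
With $t=\Delta/3$, each has the form $\{\sum_{i=1}^n\xi_i\ge3nt/2\}$, where the
$\xi_i$ are independent and centered and satisfy $\psi_{\xi_i}^*(t)\ge\rho$.

In setting (a) the $\xi_i$ are identically distributed, so Chernoff's inequality
gives $q\le K!\,e^{-n\rho}$.

In setting (b) we may assume $\rho>0$. Let $0<r<\rho$, and choose $s_i$ with
$s_it-\psi_{\xi_i}(s_i)\ge r$. Since $\psi_{\xi_i}\ge0$, we have
$0<r/(s_it)\le1$, and Jensen's inequality gives
\[
\E e^{r\xi_i/t}\le\big(\E e^{s_i\xi_i}\big)^{r/(s_it)}
\le\big(e^{s_it}\big)^{r/(s_it)}=e^r.
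\]
By Markov's inequality each event has probability at most $e^{-3nr/2}e^{nr}$.
Letting $r\uparrow\rho$ gives $q\le K!\,e^{-n\rho/2}$.

In either setting, $K\ge2$, $K!\le K^K$ and $n\ge Kn_0$ now give
\[
q\le q^{2/K}\le\big(K^Ke^{-Kn_0\rho/2}\big)^{2/K}=K^2e^{-n_0\rho}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vote}}

\begin{proof}
Condition on which region, if any, contains each $X_i$. For $j\ne b$, the lead
of label $b$ over label $j$ in $\dec_b$ is a sum of $m_b$ independent variables
in $[-1,1]$, each with mean at least $\gapmv$. By Hoeffding's inequality it is
nonpositive with probability at most $e^{-m_b\gapmv^2/2}$ (trivially so if
$m_b=0$). MV is correct when all these leads are positive, so it remains to sum
over $b$ and $j\ne b$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:mle} and~\ref{cor:vote}}

\begin{proof}
Corollary~\ref{cor:mle} restates the first two bounds of Theorem~\ref{thm:mle}.
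For Corollary~\ref{cor:vote}, put $a=\gapmv^2/2\le1/2$, so that
$1-e^{-a}\ge a/(1+a)\ge\gapmv^2/3$. As $m_b$ is binomial,
\[
\E e^{-am_b}=\big(1-p_b(1-e^{-a})\big)^n\le e^{-np_b\gapmv^2/3}\le\delta/K^2.
\]
Now take expectations in Theorem~\ref{thm:vote}.
\end{proof}

\section{Counterexamples}
\label{app:examples}

These examples explain the corrections to \eqref{eq:printed} and play no part in
the proofs. Throughout, $K=2$ and $T=\ell_n(\pi^*)-\ell_n(\tau)$, where $\tau$
is the transposition. The MLE errs whenever $T<0$.

\subsection{Centering}
\label{ex:gauss}

Let $\lambda_1^*=\lambda_2^*=1/2$, $f_1=f_1^*=\mathcal N(1/2,1)$,
$f_2=f_2^*=\mathcal N(-1/2,1)$ and $\log(\lambda_1/\lambda_2)=M$. Then
$U_1-U_2=M+X$ and $\gapmle=1/2$. Given the labels,
\[
T\sim\mathcal N\Big(\frac12+M\,\frac{n_1-n_2}{n},\ \frac1n\Big).
\]
The MLE therefore errs with positive probability for all class counts. But
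$U_b<0$, so $\beta_b(s)\le0$ for $s\ge0$ and $\beta_b^*(1/6)=\infty$. Thus
\eqref{eq:printed} fails whenever $n_0\ge1$, even in the correctly specified
case $M=0$.

\subsection{Conditioning on the labels}

In the same example, center each $U_b$, either marginally or within classes. The
resulting two-sided rates at $\gapmle/3$ are positive and do not depend on $M$.
Fix a large odd $n$ and let $M\to\infty$. The error probability tends to $1$
given $n_2=n_1+1$, and to $1/2$ unconditionally. So these rates cannot be
combined with $\gapmle$, in the theorem or in its corollary. The fluctuation of
the labels must enter the rate, as in (a), or the gap, as in (b).

\subsection{Class-conditional laws}

Work on $[-1,1]$ with $\sigma=\operatorname{sign}(x)$. Let
$(\lambda_1^*,\lambda_2^*)=(3/5,2/5)$, $f_1^*=\frac12+\frac14\sigma$ and
$f_2^*=\frac12-\frac38\sigma$, so that $X$ is uniform. Take
$f_1\propto e^{2\sigma}$, $f_2\propto e^{-2\sigma}$ and
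$\log(\lambda_1/\lambda_2)=19$, and suppose $n_1=3n/5$. Then
$U_1-U_2=19+4\sigma$, and both gaps equal
$\Delta=\frac35\cdot21-\frac25\cdot16=\frac{31}5$. Since
$|U_b-\E U_b|=2<\Delta/3$, the marginal rates $I_{U_b}(\Delta/3)$ are infinite.
Yet with positive probability all points of class 1 are negative and all points
of class 2 are positive, and then $T=\frac35\cdot15-\frac25\cdot23<0$.

\subsection{Lower tails}

Take densities that are constant on each of three unit intervals, with values
$f_1^*=(\frac{19}{20},0,\frac1{20})$, $f_2^*=(0,1,0)$,
$f_1\propto(1,e^{-1},e^{-4})$ and $f_2\propto(e^{-1},1,e^{-1})$. Let all weights
be $1/2$ and suppose $n_1=n_2$. Both gaps equal $\Delta=9/10$, and
$U_{kb}-\E U_{kb}\le1/5<\Delta/3$ for all $k,b$. The upper rates
$\psi_{U_{kb}}^*(\Delta/3)$ are therefore infinite. Yet with positive
probability all points of class 1 fall in the third interval, and then $T=-1$.

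\begin{thebibliography}{10}

\bibitem[Blumer et~al.(1987)]{blumer1987}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
\newblock Occam's razor.
\newblock \emph{Information Processing Letters}, 24(6):377--380, 1987.

\bibitem[Castelli and Cover(1995)]{castelli1995}
V.~Castelli and T.~M. Cover.
\newblock On the exponential value of labeled samples.
\newblock \emph{Pattern Recognition Letters}, 16(1):105--111, 1995.

\bibitem[Cerf and Petit(2011)]{cerf2011}
R.~Cerf and P.~Petit.
\newblock A short proof of Cram\'er's theorem in $\R$.
\newblock \emph{American Mathematical Monthly}, 118(10):925--931, 2011.

\bibitem[Chernoff(1952)]{chernoff1952}
H.~Chernoff.
\newblock A measure of asymptotic efficiency for tests of a hypothesis based on
the sum of observations.
\newblock \emph{Annals of Mathematical Statistics}, 23(4):493--507, 1952.

\bibitem[Dan et~al.(2018)]{dan2018}
C.~Dan, L.~Leqi, B.~Aragam, P.~Ravikumar, and E.~P. Xing.
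\newblock Sample complexity of nonparametric semi-supervised learning.
\newblock arXiv:1809.03073, 2018. Conference version: The sample complexity of
semi-supervised learning with nonparametric mixture models, \emph{Advances in
Neural Information Processing Systems 31}. Statements and numbering are cited
from the arXiv version.

\bibitem[Derbeko et~al.(2004)]{derbeko2004}
P.~Derbeko, R.~El-Yaniv, and R.~Meir.
\newblock Explicit learning curves for transduction and application to
clustering and compression algorithms.
\newblock \emph{Journal of Artificial Intelligence Research}, 22:117--142, 2004.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association},
58(301):13--30, 1963.

\bibitem[Mey and Loog(2019)]{mey2019}
A.~Mey and M.~Loog.
\newblock Improvability through semi-supervised learning: A survey of
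theoretical results.
\newblock arXiv:1908.09574, 2019.

\bibitem[Rigollet(2007)]{rigollet2007}
P.~Rigollet.
\newblock Generalization error bounds in semi-supervised classification under
the cluster assumption.
\newblock \emph{Journal of Machine Learning Research}, 8:1369--1392, 2007.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
\newblock \emph{Understanding Machine Learning: From Theory to Algorithms}.
\newblock Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
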